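\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}_n^s}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Posterior Consistency in Bayesian Change Point Detection for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior consistency theorem of Li and Ghosal (2018) for functional data whose wavelet coefficients change at unknown times. We look at one coefficient at a time. Its expected posterior squared error tends to zero with the noise, and never exceeds a constant multiple of its prior squared error. Both facts rest on one lower bound for the marginal likelihood, and the theorem follows by dominated convergence. The proof needs no tests, compactness, infinite-dimensional small ball estimates or conjugacy. It gives convergence in mean square and in the Sobolev norm, under a weaker condition on the hyperparameters.
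\end{abstract}

\section{Introduction}

Posterior consistency is a basic requirement for a Bayesian analysis of functional data. \citet{Abramovich} introduced a wavelet prior that mixes a normal distribution with a point mass at zero. \citet{Lian} obtained posterior convergence rates for it from entropy and small ball estimates. \citet{Suarez} used wavelet coefficients as features for clustering curves. \citet{Li} adapted this model to change point detection and proved that the posterior is consistent as the noise vanishes. Their proof obtains weak consistency from the theorem of \citet{Schwartz} and two lemmas of \citet{Lian}, passes to the $L_2$-norm on Sobolev balls, and controls the mass outside these balls by computing conditional posterior distributions. \citet{Castillo} bounded posterior second moments coordinate by coordinate for product priors with densities, a class that excludes the present prior. \citet{Chen} bounded the risk of the posterior mean of one normal mean uniformly in the noise level, under a tail condition on the prior that is stronger than a finite variance.

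In this paper, we prove Theorem 1 of \citet{Li} directly from Bayes's rule. We work coordinate by coordinate, as \citet{Castillo} do. The main step is the inequality \eqref{dom} below, which compares the posterior squared error with the prior squared error for an arbitrary prior on $\R^n$. The closest earlier result that we know is that of \citet{Chen}, whose tail condition is not needed here. We obtain the inequality by combining two known devices. When the noise is small, we bound a posterior moment through the marginal likelihood by Jensen's inequality, as in \citet{Jiang}. When the noise is large, we bound the denominator of Bayes's rule from below and average the numerator, as is usual since \citet{Schwartz}. After the theorem, we also give a short proof of the model selection lemma of \citet{Li} by Laplace's method. The proof of the theorem does not use that lemma.

\section{Model}

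We use the setting of Section 6 of \citet{Li}. A fixed number $n$ of signals $\bm f=(f_1,\dots,f_n)$ is observed in Gaussian white noise of variance $\sigma^2/r$, where $\sigma>0$ is known and $r\to\infty$. As in that section, the scaling coefficients are taken to be zero. For $j\ge0$ and $0\le k<2^j$, collect the $(j,k)$th wavelet coefficients of the signals in a vector $\beta_{jk}=(\beta_{jk}^{(1)},\dots,\beta_{jk}^{(n)})$. The data $D_r$ consist of the vectors
\begin{align}
b_{jk}=\beta_{jk}+hZ_{jk},\qquad h=\sigma/\sqrt r,
\end{align}
where the $Z_{jk}$ are independent $\mathrm N(0,I_n)$. With $|\cdot|$ the Euclidean norm and $s\ge0$, put
\begin{align}
\|\bm f\|^2=\sum_{j,k}|\beta_{jk}|^2,\qquad
\|\bm f\|_{\Hs}^2=\sum_{j,k}2^{2js}|\beta_{jk}|^2.
\end{align}
The Sobolev space $\Hs$ consists of those $\bm f$ for which the second sum is finite.

In the change point model, each feature changes at most once. That is, each $\beta_{jk}$ belongs to
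\begin{align}
\C=\bigcup_{t=1}^n\{x\in\R^n:x_1=\dots=x_{t-1},\ x_t=\dots=x_n\}.
\end{align}
We write $\bm f_0$ for the true signals, $\beta_{jk,0}\in\C$ for their coefficients, and $\E_0$ for expectation under $\bm f_0$.

\section{Prior Distributions}

Under the prior $\Pi$, the vectors $\beta_{jk}$ are independent. To generate one of them, choose a change point $\tau_{jk}=t\in\{1,\dots,n\}$ with probability $\rho_t>0$. The entries before $t$ share one value and the remaining entries share another, so $t=1$ gives a constant vector. The two values are drawn independently from
\begin{align}\label{prior}
\pi_j\mathrm N(0,c_j^2\sigma^2)+(1-\pi_j)\delta_0,\qquad
c_j^2=\nu_12^{-\gamma_1j},\quad \pi_j=\min(1,\nu_22^{-\gamma_2j}).
\end{align}
Here $\gamma_1\ge0$, $0\le\gamma_2\le1$ and $\nu_1,\nu_2>0$. (If $\nu_1\nu_2=0$, the prior and the posterior are both the point mass at zero.)

Apart from independence, the theorem uses only two properties of $\Pi$. First, $\beta_{jk}$ falls in any given neighborhood of a point of $\C$ with positive probability, because $\rho_t$, $\pi_j$ and $c_j$ are positive. Second, each entry of $\beta_{jk}$ has the distribution \eqref{prior}, so the prior squared error is
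\begin{align}\label{w}
w_{jk}^2=\int|\beta_{jk}-\beta_{jk,0}|^2\,d\Pi=n\sigma^2\pi_jc_j^2+|\beta_{jk,0}|^2.
\end{align}

\section{Posterior Distribution}

The prior and the likelihood both factor over $(j,k)$, and hence so does the posterior. Let $\mu_{jk}$ be the prior distribution of the error $x=\beta_{jk}-\beta_{jk,0}$. Under $\bm f_0$ we have $b_{jk}=\beta_{jk,0}+hZ_{jk}$, so by Bayes's rule the posterior distribution of $x$ is
\begin{align}\label{bayes}
\frac1{m_{jk}}\,e^{-|x/h-Z_{jk}|^2/2}\,\mu_{jk}(dx),\qquad
m_{jk}=\int e^{-|x/h-Z_{jk}|^2/2}\,\mu_{jk}(dx).
\end{align}
We denote the posterior squared error by $Q_{jk}=\E(|\beta_{jk}-\beta_{jk,0}|^2\mid D_r)$.

\section{Posterior Consistency}

Theorem 1 of \citet{Li} is the last assertion below, under the condition $\gamma_1>2s+1$. Their condition implies ours because $\gamma_2\ge0$.

\begin{theorem}
Suppose that $\gamma_1+\gamma_2>2s+1$ and that the true signals satisfy $\bm f_0\in\Hs$. Then, as $r\to\infty$,
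\begin{align}\label{main}
\E_0\,\E\big(\|\bm f-\bm f_0\|_{\Hs}^2\mid D_r\big)\to0.
\end{align}
In particular, $\Pi(\|\bm f-\bm f_0\|<\epsilon\mid D_r)\to1$ in probability for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Fix $(j,k)$ and drop these subscripts. For $\delta>0$, let $p=\mu(|x|\le\delta)$, which is positive because $\beta_{jk,0}\in\C$. Restricting the integral in \eqref{bayes} to this ball gives
\begin{align}\label{lower}
m\ge p\,e^{-(\delta/h+|Z|)^2/2}.
\end{align}
The posterior mean of $e^{|x/h-Z|^2/2}$ equals $1/m$. By Jensen's inequality, the posterior mean of $|x/h-Z|^2$ is therefore at most $2\log(1/m)$. The triangle inequality in $L_2$ and \eqref{lower} now give
\begin{align}\label{Q}
\sqrt Q\le h|Z|+h\sqrt{2\log(1/m)}\le\delta+h\Big(2|Z|+\sqrt{2\log(1/p)}\Big).
\end{align}
Hence $\limsup_{h\to0}\E_0Q\le\delta^2$. As $\delta$ is arbitrary,
\begin{align}\label{limit}
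\E_0Q\to0\quad\text{as }r\to\infty.
\end{align}

Next, we bound $\E_0Q$ uniformly in $h$. Put $L=e^{|Z|^2/2}m$. By Fubini's theorem,
\begin{align}\label{fubini}
\E_0(LQ)=\int|x|^2\,\E_0\,e^{\langle x/h,Z\rangle-|x/h|^2/2}\,\mu(dx)=\int|x|^2\mu(dx)=w^2.
\end{align}
Take $\delta=2w$ and write $V=1+2|Z|$. Markov's inequality gives $p\ge3/4$, so $2\log(1/p)<1$. There are two cases.
\begin{itemize}
\item If $h\le\delta V$, then \eqref{Q} gives $\sqrt Q\le\delta+hV\le2\delta V^2=4wV^2$.
\item If $h>\delta V$, then $a=\delta/h<1/V\le1$, so $a(a+2|Z|)\le aV<1$. Then \eqref{lower} gives $L\ge p\,e^{-a(a+2|Z|)/2}\ge\frac34e^{-1/2}>\frac13$.
\end{itemize}
In both cases $Q\le16w^2V^4+3LQ$. By \eqref{fubini},
\begin{align}\label{dom}
\E_0Q\le K_nw^2\quad\text{for all }h>0,
\end{align}
where $K_n=16\,\E_0V^4+3$ is finite and depends only on $n$.

Finally, the left side of \eqref{main} equals $\sum_{j,k}2^{2js}\E_0Q_{jk}$. Each term tends to zero by \eqref{limit} and is at most $K_n2^{2js}w_{jk}^2$ by \eqref{dom}. By \eqref{w},
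\begin{align}
\sum_{j,k}2^{2js}w_{jk}^2\le n\sigma^2\nu_1\nu_2\sum_{j=0}^\infty2^{(2s+1-\gamma_1-\gamma_2)j}+\|\bm f_0\|_{\Hs}^2<\infty.
\end{align}
Dominated convergence proves \eqref{main}. The last assertion follows from Markov's inequality, since $\|\cdot\|\le\|\cdot\|_{\Hs}$.
\end{proof}

The assumption $\beta_{jk,0}\in\C$ says that the true signals follow the change point model. It is implicit in the statement of \citet{Li}, and it is necessary. Indeed, $\C$ is closed and carries the posterior of $\beta_{jk}$, so if $\beta_{jk,0}\notin\C$, then $\|\bm f-\bm f_0\|\ge\mathrm{dist}(\beta_{jk,0},\C)>0$ with posterior probability one. If instead all $n$ entries of $\beta_{jk}$ are drawn independently from \eqref{prior}, the two properties in Section 3 hold with $\R^n$ in place of $\C$, and the same proof covers every $\bm f_0\in\Hs$. The proof also applies to the model of finite depth, where the last sum has finitely many terms.

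We now turn to the selection of the true structure. Let $u_t\in\R^n$ have zeros before position $t$ and ones from position $t$ on. The five structures of \citet{Li} correspond to the following subspaces, where $2\le t\le n$:
\begin{enumerate}
\item $\mathrm{span}\{u_1-u_t,u_t\}$, for a jump at $t$ between two nonzero values;
\item $\mathrm{span}\{u_1-u_t\}$, for a feature that vanishes from $t$ on;
\item $\mathrm{span}\{u_t\}$, for a feature that appears at $t$;
\item $\mathrm{span}\{u_1\}$, for a nonzero constant feature;
\item $\{0\}$, for a feature that is absent throughout.
\end{enumerate}
Among the listed subspaces that contain a given $\beta\in\C$, one is included in all the others. We call it $S(\beta)$. It records both the type of the change and its location.

\begin{lemma}
Fix $(j,k)$, and suppose that the true structure $S_0=S(\beta_{jk,0})$ has positive prior probability, as is always the case when $\pi_j<1$. Then $\Pi(S(\beta_{jk})=S_0\mid D_r)\to1$ in probability as $r\to\infty$.
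\end{lemma}

\begin{proof}
Write $\beta_0=\beta_{jk,0}$ and $Z=Z_{jk}$. The prior of $\beta_{jk}$ is a finite mixture, with weights $q_S$, of nondegenerate normal densities $g_S$ on the listed subspaces $S$. For $S=\{0\}$, we set $g_S=1$ and read an integral over $S$ as evaluation at $0$. Since $S(\beta)=S$ almost surely under $g_S$, the posterior probability of the structure $S$ is proportional to $q_Sm_S$, where
\begin{align}
m_S=\int_Se^{-|(\beta-\beta_0)/h-Z|^2/2}g_S(\beta)\,d\beta.
\end{align}
Hold $Z$ fixed and let $h\to0$. If $\beta_0$ is at distance $d>0$ from $S$, then $m_S\le e^{-(d/h-|Z|)^2/2}$ for small $h$, which vanishes faster than any power of $h$. If $\beta_0\in S$, substitute $\beta=\beta_0+hv$. As $g_S$ is bounded, continuous and positive,
\begin{align}
h^{-\dim S}m_S\to g_S(\beta_0)\int_Se^{-|v-Z|^2/2}\,dv\in(0,\infty).
\end{align}
Every $S\ne S_0$ that contains $\beta_0$ has a larger dimension than $S_0$. Thus $m_S/m_{S_0}\to0$ for all $S\neq S_0$. Since $q_{S_0}>0$, the posterior probability of $S_0$ tends to one for each value of $Z$. The distribution of $Z$ does not depend on $r$, so the convergence holds in probability.
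\end{proof}

\end{document}
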